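# Composite viscosity approximation without a common solution: lexicographic limits for regular hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite viscosity scheme of Ceng, Petruşel and Yao when its constraints need not have a common solution. The mappings are grouped into levels, with weights that are comparable within a level and negligible from one level to the next. The viscosity weights come last and are not summable. In finite dimension, for data that we call cylindrical, the scheme converges to a solution of the resulting lexicographic problem whenever one exists. No error bound and no further relation between the weights is required. Piecewise affine data are cylindrical, and so are projections onto sets given by finitely many convex polynomial inequalities. Two converse theorems show that the separation of the weights cannot be weakened and that no other nonexpansive mapping of $\mathbf R^d$ can be admitted. In Hilbert space we prove strong convergence under a regularity hypothesis, and also for arbitrary data with a common solution when the viscosity weight is pointwise negligible relative to the others.

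*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 65K15.

*Key words and phrases.* Viscosity approximation, hierarchical fixed point, lexicographic variational inequality, equilibrium problem, nonexpansive mapping.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_K$ is the metric projection onto a closed convex set $K$. The mappings $T,S_1,\dots,S_N:C\to C$, $N\ge1$, are nonexpansive, and $f:C\to C$ is a contraction with constant $\rho<1$. The mapping $A:C\to H$ is $\mu$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ with $\mu>0$. For $K\subset C$, $B:C\to H$ and bifunctions $F,h:C\times C\to\mathbf R$, put

$$\mathrm{VI}(K,B)=\{x\in K:\langle Bx,y-x\rangle\ge0\ \ \forall y\in K\},$$
$$\mathrm{EP}(F,h)=\{x\in C:F(x,y)+h(x,y)\ge0\ \ \forall y\in C\},$$
$$\Gamma=\mathrm{Fix}(T)\cap\mathrm{EP}(F,h)\cap\mathrm{VI}(C,A),\qquad \Omega=\Gamma\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i).$$

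Building on Moudafi's viscosity method [11] and on schemes of Jung [8] and of Marino, Muglia and Yao [10], Ceng, Petruşel and Yao [6] proposed the following iteration, started at $x_1\in C$:

$$\begin{cases}
F(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_{n,0}=u_n,\qquad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
y_n=\alpha_nf(y_{n,N})+(1-\alpha_n)TP_C(y_{n,N}-\lambda_nAy_{n,N}),\\
x_{n+1}=(1-\beta_n)y_n+\beta_nTP_C(y_n-\lambda_nAy_n).
\end{cases}\tag{1.1}$$

We always assume that $\alpha_n,\beta_{n,i}\in(0,1)$ and

$$\sup_n\beta_{n,i}<1,\quad 0<\inf\beta_n\le\sup\beta_n<1,\quad 0<\inf\lambda_n\le\sup\lambda_n<2\mu,\quad \inf r_n>0.\tag{1.2}$$

**Theorem 1.1** ([6, Theorems 3.12 and 3.13]). *Let $F,h$ be as in [6, Lemma 2.3], and let $\Omega\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume one of the following.*

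(i) *Each $\{\beta_{n,i}\}$ is bounded away from $0$, and the increments of each parameter sequence are absolutely summable or $o(\alpha_n)$.*

(ii) *Each $\{\beta_{n,i}\}$ converges. The last null sequence among them, $\{\beta_{n,k_0}\}$, tends to $0$ faster than the other null ones, and $\alpha_n=o(\beta_{n,k_0})$. The increments of all parameter sequences are $o(\alpha_n\beta_{n,k_0})$, and those of $1/\beta_{n,k_0}$ are $O(\alpha_n)$.*

*Then $x_n$, $y_n$ and $u_n$ converge strongly to the point $x^*=P_\Omega f(x^*)$.*

When a common solution exists, conditions on increments can often be avoided by descent estimates; see Maingé [9], Aoyama and Kohsaka [1] and, for recent schemes close to (1.1), Sulaver [15, 16]. The hypothesis $\Omega\ne\emptyset$ is harder to remove. Suppose that $1\gg\beta_{n,1}\gg\dots\gg\beta_{n,N}\gg\alpha_n$. One expects the scheme to treat the mappings in order of priority and to select a point of $\Omega_N$, where

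$$\Omega_0=\Gamma,\qquad\Omega_k=\mathrm{VI}(\Omega_{k-1},I-S_k).\tag{1.3}$$

The set $\Omega_N$ equals $\Omega$ if $\Omega\neq\emptyset$, but it is also nonempty whenever $\Gamma$ is nonempty and bounded.

For a single mapping $S$ this is the hierarchical problem of Maingé and Moudafi [12]. The following result of Yao, Liou and Marino is typical.

**Theorem 1.2** ([18]; see [6, Theorem 1.3]). *Let $\alpha_n,\varepsilon_n\in(0,1)$, and suppose that the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(\varepsilon_nSx_n+(1-\varepsilon_n)x_n)$ is bounded. Suppose that $\mathrm{Fix}(T)$ meets the interior of $C$, that $\|x-Tx\|\ge c\,d(x,\mathrm{Fix}(T))$ on $C$ for some $c>0$, and that*

$$\sum\alpha_n=\infty,\quad\varepsilon_n\to0,\quad\frac{\alpha_n}{\varepsilon_n}\to0,\quad\frac{\varepsilon_n^2}{\alpha_n}\to0,\quad\Big|\frac1{\varepsilon_n}-\frac1{\varepsilon_{n-1}}\Big|=o(\alpha_n),\quad\Big|1-\frac{\alpha_{n-1}}{\alpha_n}\Big|=o(\varepsilon_n).$$

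*Then $x_n$ converges strongly to a point of $\mathrm{VI}(\mathrm{Fix}(T),I-S)$.*

Besides boundedness and an error bound, this theorem uses the *coupling condition* $\varepsilon_n^2/\alpha_n\to0$, which prevents the smaller weight from being too small. Conditions linking the parameters to the geometry of the data also occur in the work of Cabot [5] and of Attouch and Czarnecki [2]. Shafiei, Kungurtsev and Marecek [14] study multilevel problems in $\mathbf R^d$ by a similar iteration. Their Theorem 19, on three levels without a common solution, uses bounded linear regularity and conditions on the increments of the weights.

In this paper we identify a class of mappings for which error bounds, coupling conditions, conditions on increments and a priori boundedness can all be dropped, for any number of levels. We call these mappings *cylindrical* (Definition 2.6).

For cylindrical data in finite dimension with $\Omega_N\neq\emptyset$, the scheme (1.1) converges to the point $x^*=P_{\Omega_N}f(x^*)$ as soon as each weight is negligible relative to the preceding one and $\sum\alpha_n=\infty$ (Theorem 3.8). Negligibility is meant in the weak sense of Definition 2.5, and this condition is necessary already for the class of affine data on the line (Theorem 3.10). Every nonexpansive $S:\mathbf R^d\to\mathbf R^d$ for which $I-S$ is not cylindrical makes the conclusion fail when it is combined with suitable affine mappings and weights (Theorem 3.11). Our Hilbert space result, Theorem 3.7, contains Theorem 1.1 and covers the case $\Omega=\emptyset$ under a regularity hypothesis.

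Two earlier ideas enter the proof. Attraction to the solution set of a two-level problem under a slowly vanishing weight goes back to Cabot [5]. Invariance of polyhedral or analytic convex data along a solution set was exploited for penalty trajectories by Baillon and Cominetti [3] and by Cominetti and Courdurier [7]. What we add is an induction that alternates between two properties. Attraction to $\Omega_k$ makes each point of $\Omega_k$ stable for all later times, and this stability allows an arbitrarily small weight to produce attraction to $\Omega_{k+1}$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

Of the bifunctions we assume only the following. For all $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that

$$F(u,y)+h(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C,$$

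and $T_r$ is firmly nonexpansive. This is part of the conclusion of [6, Lemma 2.3], so it holds under the hypotheses of Theorem 1.1. Clearly $\mathrm{Fix}(T_r)=\mathrm{EP}(F,h)$, and $T_r=P_C$ if $F=h=0$.

The next facts are standard; see [4].

**Proposition 2.1.** (i) *If $S:C\to C$ is nonexpansive, then $I-S$ is $\frac12$-inverse strongly monotone and $\mathrm{Fix}(S)$ is closed and convex. If $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$.*

(ii) *For a convex combination, $\|\sum t_ja_j\|^2=\sum t_j\|a_j\|^2-\sum_{j<l}t_jt_l\|a_j-a_l\|^2$.*

(iii) *$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ for all $a,b\in H$.*

**Lemma 2.2.** (i) *If $u=T_rx$, then $u=T_1(u+(x-u)/r)$ and $\|x-T_1x\|\le(2+1/r)\|x-u\|$.*

(ii) *For $0<\lambda<2\mu$, the mapping $Q^\lambda=P_C(I-\lambda A)$ is nonexpansive, with fixed point set $\mathrm{VI}(C,A)$. For $p$ in this set and $x\in C$,*

$$\|Q^\lambda x-p\|^2\le\|x-p\|^2-\tfrac12\min\{1,\tfrac{2\mu-\lambda}{\lambda}\}\|x-Q^\lambda x\|^2,\qquad\|x-Q^\mu x\|\le(2+\tfrac\mu\lambda)\|x-Q^\lambda x\|.$$

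*Proof.* The identity in (i) follows from the definition of $T_r$. The estimate then follows because $T_1$ is nonexpansive.

In (ii), the fixed points are given by the characterization of $P_C$. We have

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\mu-\lambda)\|Ax-Ay\|^2.\tag{2.1}$$

Combining this with the firm nonexpansiveness of $P_C$ and with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives the first estimate. The point $z=Q^\lambda x$ satisfies $z=P_C(z+\frac\mu\lambda(x-z)-\mu Ax)$, which gives the second. □

**Lemma 2.3.** *Let $K\subset C$ be closed and convex, let $S:C\to C$ be nonexpansive, $B=I-S$, and $p\in\mathrm{VI}(K,B)$. For $z\in K$,*

$$\langle Bz,z-p\rangle\ge\tfrac12\|Bz-Bp\|^2+\langle Bp,z-p\rangle,$$

*and both terms on the right are nonnegative. They both vanish if and only if $z\in\mathrm{VI}(K,B)$. This set is closed and convex, and it equals $K\cap\mathrm{Fix}(S)$ if the latter is nonempty.*

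*Proof.* The inequality is Proposition 2.1(i). If $z\in\mathrm{VI}(K,B)$, its left side is nonpositive, so both terms vanish. If both vanish, then $\langle Bz,y-z\rangle=\langle Bp,y-p\rangle\ge0$ for all $y\in K$. The solution set is the fixed point set of $P_KS$ on $K$, hence closed and convex. For the last assertion take $p\in K\cap\mathrm{Fix}(S)$. □

**Lemma 2.4** (cf. [17]). *Let $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $a_n\ge0$, $t_n\in[0,1]$ and $\sum t_n=\infty$. Then $\limsup a_n\le\max\{0,\limsup b_n\}$.*

*Proof.* If $b$ exceeds the right side, then $(a_{n+1}-b)^+\le(1-t_n)(a_n-b)^+$ for large $n$. □

**Definition 2.5.** For nonnegative sequences we write $\{b_n\}\prec\{a_n\}$ if, whenever $t_j\ge s_j\to\infty$,

$$\sup_j\sum_{s_j\le n<t_j}a_n<\infty\quad\Longrightarrow\quad\sum_{s_j\le n<t_j}b_n\to0.$$

This relation is transitive, and it holds if $b_n=o(a_n)$. Moreover, $\{b_n\}\prec\{1\}$ just means that $b_n\to0$.

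**Definition 2.6.** A mapping $B:D\to H$ on a convex set $D$ is *cylindrical* if the following holds. Whenever $y+te\in D$ and $\langle B(y+te),e\rangle=0$ for all $|t|\le1$, we have $\langle Bx,e\rangle=0$ for all $x\in D$ in some neighborhood of $y$.

The restriction of a cylindrical mapping to a convex subset is cylindrical. A strictly monotone mapping is cylindrical, since the premise forces $e=0$.

**Proposition 2.7.** *The following mappings $B$ are cylindrical.*

(i) *An inverse strongly monotone $B:\mathbf R^d\to\mathbf R^d$, provided $\mathbf R^d$ is covered by finitely many closed convex pieces, on each of which $B$ agrees with a real analytic, inverse strongly monotone mapping of $\mathbf R^d$. This includes every piecewise affine inverse strongly monotone mapping.*

(ii) *$B=I-P_K$, where $K=\{x\in\mathbf R^d:q_1(x)\le0,\dots,q_l(x)\le0\}\ne\emptyset$ and the $q_j$ are convex and real analytic on $\mathbf R^d$.*

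(iii) *$B=I-Q^\lambda$, where $0<\lambda<2\mu$ and both $A$ and $I-P_C$ are cylindrical.*

*Proof.* Let $y$ and $e\neq0$ satisfy the premise of Definition 2.6. In each case $B$ is inverse strongly monotone, so it is constant on the segment $[y-e,y+e]$.

(i) Each piece meets the line $y+\mathbf Re$ in a closed interval, possibly empty. Choose $-1<t_-<0<t_+<1$ so that neither of the points $y_\pm=y+t_\pm e$ is an endpoint of such an interval. Let $B'$ be the analytic mapping of a piece containing $y_+$ or $y_-$. Then $\langle B'(y+te),e\rangle$ vanishes on an open interval, hence for all $t$, and so $B'$ is constant on the line. Monotonicity gives $\langle B'x-B'y,x-y-te\rangle\ge0$ for all $x$ and $t$, whence $\langle B'x,e\rangle=0$ for all $x$. Therefore $\langle B\,\cdot,e\rangle$ vanishes near $y_+$ and near $y_-$. For $x$ near $y$,

$$0=\langle B(x+t_-e),e\rangle\le\langle Bx,e\rangle\le\langle B(x+t_+e),e\rangle=0.$$

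In the piecewise affine case, the pieces with nonempty interior cover $\mathbf R^d$. An affine mapping that is inverse strongly monotone on an open set is so everywhere, so the hypothesis is satisfied.

(ii) Put $z=P_Ky$. Since $B$ is constant on the segment, $z+te\in K$ for $|t|\le1$. If $q_j(z)=0$, then $q_j(z+te)=0$ for $|t|\le 1$ by convexity, and for all $t$ by analyticity. A finite convex function that is constant on a line is constant on every parallel line [13, Section 8]. The remaining constraints are inactive near $z$. Hence every $z'\in K$ near $z$ satisfies $z'\pm se\in K$ for small $s>0$. Taking $z'=P_Kx$ with $x$ near $y$ gives $\langle x-P_Kx,e\rangle=0$.

(iii) On the segment $Q^\lambda$ is a translation, so by (2.1) $A$ has a constant value $a$ there. Thus $(I-P_C)(y-\lambda a+te)=By-\lambda a$ for $|t|\le1$. This vector is normal to $C$ at $Q^\lambda y$, and $Q^\lambda y\pm e\in C$, so it is orthogonal to $e$. Since $By\perp e$, also $a\perp e$. Hence both terms of $Bx=\lambda Ax+(I-P_C)(x-\lambda Ax)$ are orthogonal to $e$ for $x$ near $y$. □

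**Example 2.8.** Let $K=\{x\in\mathbf R^3:\sqrt{x_1^2+x_2^2}\le x_3\}$, $B=I-P_K$ and $y=e=(1,0,1)$. Then $B$ vanishes on $[y-e,y+e]$. At $x=(\cos\theta,\sin\theta,1)+\theta(\cos\theta,\sin\theta,-1)$, with $\theta>0$ small, we have $\langle Bx,e\rangle=\theta(\cos\theta-1)\ne0$. So $B$ is not cylindrical.

## 3. Main results

Consider the scheme (1.1) under (1.2), and put $B_i=I-S_i$. We allow several mappings to share a priority. Fix a partition of $\{1,\dots,N\}$ into *levels* $\Lambda_0,\dots,\Lambda_m$, of which only $\Lambda_0$ may be empty, and set

$$\Omega_{-1}=C,\qquad\Omega_0=\Gamma\cap\bigcap_{i\in\Lambda_0}\mathrm{Fix}(S_i),\qquad\Omega_k=\bigcap_{i\in\Lambda_k}\mathrm{VI}(\Omega_{k-1},B_i)\quad(1\le k\le m).$$

By Lemma 2.3 these sets are closed and convex, and $\Omega_m=\Omega$ if $\Omega\ne\emptyset$. Put $\varepsilon_{n,0}=1$, $\varepsilon_{n,k}=\max_{i\in\Lambda_k}\beta_{n,i}$ for $1\le k\le m$, and $\varepsilon_{n,m+1}=\alpha_n$. The conditions on the weights are:

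- **(G1)** $\inf_n\beta_{n,i}/\varepsilon_{n,k}>0$ for $i\in\Lambda_k$ and $0\le k\le m$;
- **(G2)** $\sum\alpha_n=\infty$, and $\{\varepsilon_{n,k+1}\}\prec\{\varepsilon_{n,k}\}$ for $0\le k\le m$.

For the hierarchy (1.3), condition (G1) holds automatically. By transitivity, (G2) implies that $\varepsilon_{n,k}\to0$ and $\sum_n\varepsilon_{n,k}=\infty$ for every $k\ge1$.

Define the residuals

$$\varphi(z)=\|z-Tz\|+\|z-T_1z\|+\|z-Q^\mu z\|,\qquad\psi_0(z)=\varphi(z)+\sum_{i\in\Lambda_0}\|B_iz\|,$$
$$\psi_k(z)=\sum_{i\in\Lambda_k}\Big(\tfrac12\|B_iz-B_ip\|^2+\langle B_ip,z-p\rangle\Big)\qquad(k\ge1,\ p\in\Omega_k).$$

By Lemma 2.3, $\psi_k$ does not depend on $p$. It is nonnegative on $\Omega_{k-1}$, and its zero set there is $\Omega_k$.

Let $\mathcal B_k$ consist of $I-T$, $A$ and the $B_i$ with $i\in\Lambda_0\cup\dots\cup\Lambda_k$, all defined on $C$, together with $I-T_1$ and $I-P_C$, defined on $H$. We say that *the data are cylindrical* if every member of $\mathcal B_m$ is cylindrical. A point $y\in\Omega_k$ is *$\tau$-flat* (at level $k$) if $Bx\perp\Omega_k-y$ for every $B\in\mathcal B_k$ and every $x$ in the domain of $B$ with $\|x-y\|<\tau$.

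**Definition 3.1.** Level $k$ is *regular* if $\Omega_k\ne\emptyset$ and the following hold.

- **(R)** If $\{z_j\}\subset\Omega_{k-1}$ is bounded and $\psi_k(z_j)\to0$, then $d(z_j,\Omega_k)\to0$.
- **(F)** If $k\ge1$, then for every bounded $D\subset\Omega_k$ and $\delta>0$ there is $\tau>0$ such that each point of $D$ lies within $\delta$ of a $\tau$-flat point of $\Omega_k$.

Recall that $T$ is *demicompact* if every bounded sequence with $z_j-Tz_j\to0$ has a convergent subsequence.

**Lemma 3.2.** *Let the data be cylindrical. Suppose that $\dim H<\infty$ or, more generally, that $T$ is demicompact and $\Omega_0$ is finite-dimensional. Then every level $k$ with $\Omega_k\ne\emptyset$ is regular.*

*Proof.* A sequence as in (R) is relatively compact, and its cluster points are zeros of the continuous function $\psi_k$. This proves (R).

Next, $\langle Bp,q-p\rangle=0$ for all $B\in\mathcal B_k$ and $p,q\in\Omega_k$. Indeed, either $Bp=0$, or $p$ and $q$ solve the same variational inequality for $B$, in which case $0\le\langle Bp,q-p\rangle\le\langle Bq,q-p\rangle\le0$.

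Let $y$ lie in the relative interior of $\Omega_k$. Choose a basis $e_1,\dots,e_l$ of the span of $\Omega_k-y$ with $y\pm e_j\in\Omega_k$. Definition 2.6, applied to the finitely many pairs $(B,e_j)$, shows that $y$ is $\tau$-flat for some $\tau>0$. A bounded subset of $\Omega_k$ is covered by finitely many $\delta$-balls centered at relative interior points. Taking the least of the corresponding radii $\tau$ gives (F). □

**Remark 3.3.** Regularity does not force finite-dimensional solution sets. Let $C=H$, $A=0$, $F=h=0$, and let $T$ and the $S_i$ be projections onto finite intersections of closed half-spaces. Let $E$ be the span of the normals. Each member of $\mathcal B_m$ takes values in $E$ and depends only on $P_Ex$, and $\Omega_k=(\Omega_k\cap E)+E^\perp$. Proposition 2.7(ii) and Lemma 3.2, applied in $E$, show that every level with $\Omega_k\ne\emptyset$ is regular.

We now rewrite the scheme. Put $\gamma_{n,i}=\beta_{n,i}\prod_{l>i}(1-\beta_{n,l})$. By (1.2),

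$$c\beta_{n,i}\le\gamma_{n,i}\le\beta_{n,i},\qquad1-\sum_i\gamma_{n,i}=\prod_i(1-\beta_{n,i})\ge c.\tag{3.1}$$

For $\Lambda\subset\{1,\dots,N\}$, the following are nonexpansive self-mappings of $C$:

$$Q_n=Q^{\lambda_n},\qquad K_n=(1-\beta_n)I+\beta_nTQ_n,\qquad L_n=T_{r_n}K_{n-1},$$
$$U_n^\Lambda=I-\sum_{i\in\Lambda}\gamma_{n,i}B_i,\qquad W_n^\Lambda=TQ_nU_n^\Lambda L_n.$$

We use the superscript $k$ when $\Lambda=\Lambda_0\cup\dots\cup\Lambda_k$, and no superscript when $\Lambda=\{1,\dots,N\}$. With $w_n=y_{n-1}$ for $n\ge2$, we have $x_n=K_{n-1}w_n$, $u_n=L_nw_n$ and

$$w_{n+1}=\alpha_nf(U_nL_nw_n)+(1-\alpha_n)W_nw_n.\tag{3.2}$$

**Lemma 3.4.** *Let $p\in\Gamma$ be fixed by $S_i$ for all $i\in\Lambda$. For $w\in C$ and $n\ge2$,*

$$\Delta:=\|w-p\|^2-\|W_n^\Lambda w-p\|^2\ge c\Big(\varphi(w)^2+\|w-W_n^\Lambda w\|^2+\sum_{i\in\Lambda}\gamma_{n,i}\|B_iw\|^2\Big),$$

*where $c$ does not depend on $n$, $w$ or $p$.*

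*Proof.* Put $x=K_{n-1}w$, $u=T_{r_n}x$ and $v=U_n^\Lambda u$. Proposition 2.1(ii), Lemma 2.2(ii), the firm nonexpansiveness of $T_{r_n}$ and (3.1) give

$$\begin{aligned}
\|x-p\|^2&\le\|w-p\|^2-c\|w-Q_{n-1}w\|^2-c\|w-TQ_{n-1}w\|^2,\\
\|u-p\|^2&\le\|x-p\|^2-\|x-u\|^2,\\
\|v-p\|^2&\le\|u-p\|^2-c\textstyle\sum_{i\in\Lambda}\gamma_{n,i}\|B_iu\|^2,\\
\|TQ_nv-p\|^2&\le\|v-p\|^2-c\|v-Q_nv\|^2.
\end{aligned}$$

So every subtracted term is at most $\Delta$. Also $\|u-v\|^2\le\sum_{i\in\Lambda}\gamma_{n,i}\|B_iu\|^2$. Hence $\|w-Tw\|$, $\|w-x\|$, $\|w-u\|$ and $\|w-v\|$ are $O(\sqrt\Delta)$. By Lemma 2.2, so are $\|w-Q^\mu w\|$ and $\|w-T_1w\|\le2\|w-x\|+\|x-T_1x\|$. It remains to use $\|B_iw\|\le\|B_iu\|+2\|w-u\|$ and

$$\|w-TQ_nv\|\le\|w-Tw\|+\|w-v\|+\|v-Q_nv\|.\qquad\square$$

In the next two lemmas we assume (G1), (G2) and $\Omega_0\ne\emptyset$. Put $\sigma_{n,k}=\sum_{l=k+1}^{m+1}\varepsilon_{n,l}$. A *$k$-chain* is a bounded sequence $\{z_n\}_{n\ge2}$ in $C$, together with a constant $M$, such that for every $n$ either

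$$\|z_{n+1}-W_n^kz_n\|\le M\sigma_{n,k}\tag{3.3}$$

or $z_{n+1}\in\Omega_k$. An index at which (3.3) fails is called a *reset*. For $k\geq1$, every $k$-chain is a $(k-1)$-chain, because $\Omega_k\subset\Omega_{k-1}$ and $W_n^k-W_n^{k-1}=O(\varepsilon_{n,k})$ on bounded sets.

The *$k$-orbit of $p$ from time $s$* is defined by $p_s=p$ and $p_{n+1}=W_n^kp_n$. We shall prove the following properties of attraction and stability.

- **(A$_k$)** Every $k$-chain satisfies $d(z_n,\Omega_k)\to0$.
- **(S$_k$)** The $k$-orbit of $p$ from time $s$ satisfies $\sup_{n\ge s}\|p_n-p\|\to0$ as $s\to\infty$, uniformly for $p$ in bounded subsets of $\Omega_k$.

**Lemma 3.5.** *Let $1\le k\le m$ and $\Omega_{k-1}\ne\emptyset$, and assume (A$_{k-1}$) and (S$_{k-1}$). Let $\{z_n\}$ be a $k$-chain, $\hat z_n=P_{\Omega_{k-1}}z_n$, and let $D\subset\Omega_{k-1}$ be bounded. There are numbers $\theta_s\downarrow0$ such that, for all large $s$,*

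$$\|z_t-p\|^2\le\|z_s-p\|^2-2\sum_{s\le n<t}\sum_{i\in\Lambda_k}\gamma_{n,i}\langle B_i\hat z_n,\hat z_n-p\rangle+\theta_s$$

*whenever $p\in D$, $t\ge s$, $\sum_{s\le n<t}\varepsilon_{n,k}\le2$, and $[s,t)$ contains no reset.*

*Proof.* Here $o(1)$ refers to $s\to\infty$ and is uniform in $p\in D$ and $n\ge s$. Let $\{p_n\}$ be the $(k-1)$-orbit of $p$ from time $s$. By hypothesis, $p_n=p+o(1)$ and $z_n=\hat z_n+o(1)$. Put

$$a_n=U_n^{k-1}L_nz_n-U_n^{k-1}L_np_n,\qquad b_n=\sum_{i\in\Lambda_k}\gamma_{n,i}B_iL_nz_n.$$

The mapping $L_n$ fixes every point of $\Omega_0$, and $U_n^{k-1}q-q\to0$ uniformly for $q$ in bounded subsets of $\Omega_0$. Both mappings are nonexpansive. Consequently

$$\|a_n\|\le\|z_n-p_n\|,\qquad a_n=\hat z_n-p+o(1),\qquad b_n=\sum_{i\in\Lambda_k}\gamma_{n,i}B_i\hat z_n+o(1)\varepsilon_{n,k}.$$

Since $TQ_n$ is nonexpansive, (3.3) gives $\|z_{n+1}-p_{n+1}\|\le\|a_n-b_n\|+M\sigma_{n,k}$. We square this and use $\|b_n\|^2=o(1)\varepsilon_{n,k}$:

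$$\|z_{n+1}-p_{n+1}\|^2\le\|z_n-p_n\|^2-2\sum_{i\in\Lambda_k}\gamma_{n,i}\langle B_i\hat z_n,\hat z_n-p\rangle+o(1)\varepsilon_{n,k}+O(\sigma_{n,k}).$$

Now sum over $[s,t)$. By (G2), $\{\sigma_{n,k}\}\prec\{\varepsilon_{n,k}\}$, so $\sum_{s\le n<t}\sigma_{n,k}\to0$ uniformly over the admissible $t$. Replacing $p_t$ by $p$ costs another $o(1)$. □

**Lemma 3.6.** *If the levels $0,\dots,k$ are regular, then (A$_k$) and (S$_k$) hold.*

*Proof.* We use induction on $k$. For a $k$-chain write $d_n=d(z_n,\Omega_k)$.

*Step 1: the case $k=0$.* Property (S$_0$) holds because $W_n^0$ fixes every point of $\Omega_0$. If $n$ is not a reset, Lemma 3.4 with $p=P_{\Omega_0}z_n$, together with (G1) and $\sigma_{n,0}\to0$, gives

$$d_{n+1}^2\le d_n^2-c\psi_0(z_n)^2+o(1).$$

At a reset, $d_{n+1}=0$. Fix $\delta>0$. By (R), $\psi_0(z_n)$ is bounded away from zero on the indices with $d_n\ge\delta$. Hence there is $\eta>0$ such that $d_{n+1}^2\le\max\{d_n^2-\eta,2\delta^2\}$ for large $n$. Thus $\limsup d_n^2\le2\delta^2$, and (A$_0$) follows.

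*Step 2: (A$_{k-1}$) and (S$_{k-1}$) imply (A$_k$).* Apply Lemma 3.5 with $p=P_{\Omega_k}z_s$. By Lemma 2.3, (G1) and (3.1), on every interval admitted in Lemma 3.5,

$$d_t^2\le d_s^2-c\sum_{s\le n<t}\varepsilon_{n,k}\psi_k(\hat z_n)+\theta_s.\tag{3.4}$$

Choose $s_1<s_2<\cdots$ such that

$$1\le\sum_{s_j\le n<s_{j+1}}\varepsilon_{n,k}\le2.\tag{3.5}$$

Fix $\delta>0$. Since $z_n-\hat z_n\to0$, (R) provides $\eta>0$ such that $\psi_k(\hat z_n)\ge\eta$ for all large $n$ with $d_n\ge\delta$.

Let $j$ be large. If $d_n\ge\delta$ throughout $[s_j,s_{j+1}]$, then $[s_j,s_{j+1})$ has no reset, and (3.4) gives $d_{s_{j+1}}^2\le d_{s_j}^2-c\eta/2$. Otherwise, let $s$ be the last index in $[s_j,s_{j+1}]$ with $d_s<\delta$. Then $[s,s_{j+1})$ has no reset, and (3.4) gives $d_{s_{j+1}}^2\le2\delta^2$. As in Step 1, it follows that $d_{s_j}\to0$.

For $s_j\le t\le s_{j+1}$, apply (3.4) from the index following the last reset in $[s_j,t)$, or from $s_j$ if there is none. This gives $d_t^2\le d_{s_j}^2+\theta_{s_j}$, so $d_t\to0$.

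*Step 3: steps taken near a flat point.* Let $y\in\Omega_k$ be $\tau$-flat and $r=\inf r_n$. Let $n$ be so large that $\|U_n^ky-y\|\le\tau/2$; the threshold is uniform for $y$ in a bounded set. We claim that

$$w\in C,\quad\|w-y\|<\frac{\tau}{2+1/r}\quad\Longrightarrow\quad W_n^kw-w\perp\Omega_k-y.\tag{3.6}$$

First let $z\in C$ with $\|z-y\|<\tau$, and let $0<\lambda<2\mu$. Then $z'=Q^\lambda z$ also satisfies $\|z'-y\|<\tau$. The vector $\nu=z-\lambda Az-z'$ is normal to $C$ at $z'$, so $t\nu=(I-P_C)(z'+t\nu)$ for $t>0$. Taking $t$ small shows that $\nu\perp\Omega_k-y$. By flatness, $Az$ and $z'-Tz'$ are orthogonal to $\Omega_k-y$ as well. Hence so is $z-TQ^\lambda z$.

Now put $x=K_{n-1}w$, $u=T_{r_n}x$ and $v=U_n^ku$. The numbers $\|x-y\|$, $\|u-y\|$ and $\|x-u\|$ are at most $\|w-y\|$, and therefore $\|v-y\|<\tau$. By the preceding paragraph, $w-x$ and $v-TQ_nv$ are orthogonal to $\Omega_k-y$. So is $u-v$, being a linear combination of the vectors $B_iu$ with $B_i\in\mathcal B_k$. Finally, by Lemma 2.2(i), $(x-u)/r_n$ is the value of $I-T_1$ at the point $u+(x-u)/r_n$, whose distance from $y$ is less than $\tau$. So $x-u\perp\Omega_k-y$. Adding these four vectors proves (3.6).

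*Step 4: (A$_k$) implies (S$_k$).* Suppose that (S$_k$) fails. Then there are $\delta>0$, times $s_j\to\infty$ and a bounded sequence of points of $\Omega_k$ whose $k$-orbits from the times $s_j$ move farther than $3\delta$ from their starting points. By (F), we can replace these points by $\tau$-flat points $q_j$ at distance at most $\delta$, with $\tau$ independent of $j$. By nonexpansiveness, the orbit of $q_j$ moves farther than $\delta$ from $q_j$.

Put $\delta'=\min\{\delta,\tau/(2+1/r)\}$. Let $t_j$ be the first time at which the orbit of $q_j$ is at distance at least $\delta'$ from $q_j$, and let $\zeta_j$ be its position at that time. For large $j$, (3.6) applies to every earlier step. Hence $\zeta_j-q_j\perp\Omega_k-q_j$, and

$$d(\zeta_j,\Omega_k)=\|\zeta_j-q_j\|\ge\delta'.$$

Pass to a subsequence with $s_{j+1}>t_j$. Let $z_n$ follow the $j$th orbit on $[s_j,t_j]$, and let $z_n=q_1$ for all other $n$. This sequence is bounded, and each of its steps either applies $W_n^k$ or lands in $\Omega_k$. It is therefore a $k$-chain with $d(z_{t_j},\Omega_k)\ge\delta'$ for large $j$, contrary to (A$_k$). □

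**Theorem 3.7.** *Let $H$ be a real Hilbert space and let (1.2) hold. Assume one of the following.*

(a) *$\Omega\ne\emptyset$, $\sum\alpha_n=\infty$, and $\alpha_n/\beta_{n,i}\to0$ for every $i$.*

(b) *$\Omega_m\ne\emptyset$, all levels are regular, and (G1) and (G2) hold.*

*Then, for every $x_1\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ given by (1.1) converge strongly to the unique $x^*\in\Omega_m$ such that*

$$\langle f(x^*)-x^*,z-x^*\rangle\le0\qquad\forall z\in\Omega_m.\tag{3.7}$$

*In case (a), $\Omega_m=\Omega$ for every partition.*

*Proof.* The point $x^*$ is the fixed point of the contraction $P_{\Omega_m}f$. In both cases $\alpha_n\to0$. Since $K_{n-1}$ and $L_n$ are nonexpansive and fix $x^*$, it suffices to prove that $w_n\to x^*$.

Let $\{p_n\}$ be the $m$-orbit of $x^*$ from time $s$, and put $p_n'=U_nL_np_n$ and $\omega_s=\sup_{n\ge s}\|p_n-x^*\|$. In case (a), $p_n=p_n'=x^*$. In case (b), Lemma 3.6 gives $\omega_s\to0$, and $\limsup_n\|p_n'-x^*\|\le\omega_s$ because $U_nx^*\to x^*$. Take $s$ so large that $\omega_s\le1$. By (3.2),

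$$w_{n+1}-p_{n+1}=\alpha_n\big(f(U_nL_nw_n)-f(p_n')\big)+(1-\alpha_n)(W_nw_n-W_np_n)+\alpha_n\big(f(p_n')-p_{n+1}\big).$$

Thus $\|w_{n+1}-p_{n+1}\|\le(1-(1-\rho)\alpha_n)\|w_n-p_n\|+O(\alpha_n)$, so $\{w_n\}$ is bounded. Put $\Delta_n=\|w_n-p_n\|^2-\|W_nw_n-W_np_n\|^2\ge0$. Proposition 2.1(ii) and (iii) give

$$\|w_{n+1}-p_{n+1}\|^2\le(1-(1-\rho^2)\alpha_n)\|w_n-p_n\|^2+\alpha_nb_n,\tag{3.8}$$

where

$$b_n=2\langle f(p_n')-p_{n+1},w_{n+1}-p_{n+1}\rangle-(1-\alpha_n)\Delta_n/\alpha_n.$$

*Case (a).* We use a known argument; compare [9] and [15, Lemma 2.2]. Suppose that $b_n\ge b>0$ along a subsequence, on which we may assume that $w_n\rightharpoonup z$. Along it, $\Delta_n=O(\alpha_n)$. Lemma 3.4 and (3.1) then give $\varphi(w_n)\to0$, $w_n-W_nw_n\to0$ and $\|B_iw_n\|^2=O(\alpha_n/\beta_{n,i})\to0$. By Proposition 2.1(i), $z\in\Omega$, and by (3.2), $w_{n+1}\rightharpoonup z$. So $b\le2\langle f(x^*)-x^*,z-x^*\rangle\le0$, a contradiction. Hence $\limsup b_n\le0$, and Lemma 2.4 applied to (3.8) gives $w_n\to x^*$.

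*Case (b).* By (3.2), $\{w_n\}$ is an $m$-chain, so $d(w_n,\Omega_m)\to0$ by Lemma 3.6. Then (3.7) yields $\limsup\langle f(x^*)-x^*,w_n-x^*\rangle\le0$. Consequently $\limsup b_n\le M\omega_s$, with $M$ independent of $s$. By (3.8) and Lemma 2.4,

$$\limsup_n\|w_n-x^*\|\le\omega_s+\Big(\frac{M\omega_s}{1-\rho^2}\Big)^{1/2}.$$

Let $s\to\infty$. □

In finite dimension, cylindrical data need no further regularity, and the scheme also detects solvability.

**Theorem 3.8.** *Let $\dim H<\infty$, let the data be cylindrical, and let (1.2), (G1) and (G2) hold.*

(i) *If $\Omega_m\ne\emptyset$, then $x_n$, $y_n$ and $u_n$ converge to the solution of (3.7).*

(ii) *If $\Omega_0\ne\emptyset$, $\Omega_m=\emptyset$ and $\Lambda_1,\dots,\Lambda_m$ are singletons, then $\{x_n\}$ is unbounded.*

*Proof.* Part (i) follows from Lemma 3.2 and Theorem 3.7.

For (ii), let $k$ be the first index with $\Omega_k=\emptyset$, and let $\Lambda_k=\{i\}$. Suppose that $\{x_n\}$ is bounded. Then $\{w_n\}$ is bounded, and by (3.2) it is a $k$-chain without resets. Properties (A$_{k-1}$) and (S$_{k-1}$) hold by Lemmas 3.2 and 3.6.

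Choose $R\ge\sup_n\|P_{\Omega_{k-1}}w_n\|$ and put $K=\{z\in\Omega_{k-1}:\|z\|\le R+1\}$. Brouwer's theorem, applied to $P_KS_i$, gives a point $p\in\mathrm{VI}(K,B_i)$. By Lemma 2.3, the function $\langle B_iz,z-p\rangle$ is nonnegative on $K$ and vanishes only on $\mathrm{VI}(K,B_i)$. A point of that set with norm at most $R$ would belong to $\mathrm{VI}(\Omega_{k-1},B_i)=\emptyset$. By compactness, the function is therefore at least some $\eta>0$ on $\{z\in K:\|z\|\le R\}$.

On the intervals (3.5), Lemma 3.5 now gives

$$\|w_{s_{j+1}}-p\|^2\le\|w_{s_j}-p\|^2-c\eta+\theta_{s_j}$$

for all large $j$, which is impossible. □

**Remark 3.9.** For the hierarchy (1.3), the weights $\beta_{n,i}=(n+1)^{-a_i}$ and $\alpha_n=(n+1)^{-a}$ satisfy (G2) whenever

$$0<a_1<\dots<a_N<a\le1.$$

For $N=1$, the parameter conditions of Theorem 1.2 would also require $a<2a_1$ and $a+a_1<1$.

Condition (G2) allows oscillation as well. For $N=1$ it holds with $\alpha_n=(n+1)^{-1}$, $\beta_{n,1}=(n+1)^{-1/2}$ for even $n$ and $\beta_{n,1}=(n+1)^{-2}$ for odd $n$, although $\alpha_n/\beta_{n,1}$ is unbounded.

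We turn to the two converses. In both, $C=H$, $A=0$ and $F=h=0$, so that $T_r=Q_n=I$.

**Theorem 3.10.** *Fix a partition and parameters satisfying (1.2) and (G1), and let $H=\mathbf R$. Suppose that $x_n$ converges to the solution of (3.7) for every $x_1$, every constant $f$, and all affine nonexpansive $T,S_i$ with $\Omega_m\ne\emptyset$. Then (G2) holds.*

*Proof.* In each test below, every mapping among $T,S_1,\dots,S_N$ that is not specified is the identity. With $f\equiv0$ and $x_1=1$ we obtain $\prod_{l\le n}(1-\alpha_l)\to0$, so $\sum\alpha_n=\infty$.

Fix $k\in\{0,\dots,m\}$. Take $f\equiv1$, $x_1=0$, and $S_i\equiv1$ for $i\in\Lambda_{k+1}$, where $\Lambda_{m+1}=\emptyset$. Put $b_n=\sum_{i\in\Lambda_{k+1}}\gamma_{n,i}$, so that $\max\{\alpha_n,b_n\}\ge c\varepsilon_{n,k+1}$. If $k=0$, take $Tx=x/2$. If $k\ge1$, take $S_i\equiv0$ for $i\in\Lambda_k$. In both cases the iterates stay in $[0,1]$ and $\Omega_m=\{0\}$, so $x_n\to0$.

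For $k=0$ we have $x_{n+1}\ge y_n/2\ge\frac14\max\{\alpha_n,b_n\}$. Hence $\varepsilon_{n,1}\to0$, as required.

For $k\ge1$, put $a_n=\sum_{i\in\Lambda_k}\gamma_{n,i}$. Then

$$x_{n+1}-x_n=(\alpha_n+(1-\alpha_n)b_n)(1-x_n)-(1-\alpha_n)a_nx_n\ge c\varepsilon_{n,k+1}(1-x_n)-N\varepsilon_{n,k}x_n.$$

For large $s$, summation gives

$$\frac c2\sum_{s\le n<t}\varepsilon_{n,k+1}\le\Big(\sup_{n\ge s}x_n\Big)\Big(1+N\sum_{s\le n<t}\varepsilon_{n,k}\Big).$$

Thus $\{\varepsilon_{n,k+1}\}\prec\{\varepsilon_{n,k}\}$. □

**Theorem 3.11.** *Let $S:\mathbf R^d\to\mathbf R^d$ be nonexpansive, and suppose that $B=I-S$ is not cylindrical. Put $N=2d$, $S_N=S$ and $T=I$. There are affine nonexpansive $S_1,\dots,S_{N-1}$, a constant $f$, a partition with $m=3$ and $\Omega_3\ne\emptyset$, and weights satisfying (1.2), (G1) and (G2), such that $x_n$ does not converge to the solution of (3.7) for any $x_1$. The weights even satisfy $\varepsilon_{n,k+1}/\varepsilon_{n,k}\to0$ for $0\le k\le3$.*

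*Proof.* After translating the coordinates, we may assume that Definition 2.6 fails at $y=0$ for some $e\ne0$. Replacing $e$ by $-e$ if necessary, we find points $t_je+q_j\to0$ with $q_j\perp e$, $|t_j|\le\frac12$ and

$$c_j:=\langle B(t_je+q_j),e\rangle>0.$$

Since $\langle B(te),e\rangle=0$ for $|t|\le1$, we have $q_j\ne0$ and $c_j\to0$. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $e^\perp$, and let $x^\perp$ denote the component of $x$ in $e^\perp$.

Take $\Lambda_0=\emptyset$. Level 1 consists of the projection onto $\mathbf Re$, level 2 of the $2d-2$ translations $x\mapsto x\pm e_l$, and level 3 of $S$. Then $\Omega_1=\Omega_2=\mathbf Re$ and $e\in\Omega_3$. With $f\equiv e$, the solution of (3.7) is $e$.

The weights will be constant on consecutive blocks of indices. Put

$$a_j=1/j,\qquad b_j=a_jc_j\|q_j\|,\qquad\kappa_j=b_jc_j^2.$$

On block $j$, let $\alpha_n/(1-\alpha_n)=\kappa_j$. Let $\gamma_{n,i}$ equal $a_j$ for the projection, $a_j(\|q_j\|\pm\frac12\langle q_j,e_l\rangle)$ for the translation by $\pm e_l$, and $b_j$ for $S$. We begin with $j$ so large that these numbers always sum to at most $\frac14$. They are produced by the weights

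$$\beta_{n,i}=\gamma_{n,i}\Big/\Big(1-\sum_{l>i}\gamma_{n,l}\Big)\in[\gamma_{n,i},2\gamma_{n,i}].$$

Thus $\beta_{n,i}\le\frac12$, (G1) holds, and the ratios in the statement tend to zero. The parameters $\beta_n,\lambda_n,r_n$ have no effect and may be taken constant.

On block $j$ the scheme iterates the contraction

$$x\mapsto\alpha_ne+(1-\alpha_n)\big(x-a_j(x^\perp-q_j)-b_jBx\big).$$

Its fixed point $z_j$ satisfies

$$\kappa_j(z_j-e)+a_j(z_j^\perp-q_j)+b_jBz_j=0.\tag{3.9}$$

Start from $x_1=0$. Choose the length of each block so that it contributes at least $1$ to $\sum\alpha_n$ and so that block $j$ ends within $1/j$ of $z_j$. Then (G2) holds.

Suppose that $x_n\to e$. Then $z_j\to e$, and the component of (3.9) in $e^\perp$ gives

$$\|z_j^\perp-q_j\|=O\big((b_j+\kappa_j)/a_j\big)=o(c_j).$$

Write $z_j=\tau_je+z_j^\perp$. Since $\tau_j\to1$, we have $\tau_j>t_j$ for large $j$. As $B$ is Lipschitz and monotone,

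$$\langle Bz_j,e\rangle\ge\langle B(\tau_je+q_j),e\rangle-o(c_j)\ge c_j-o(c_j).$$

On the other hand, (3.9) gives $\langle Bz_j,e\rangle=c_j^2\langle e-z_j,e\rangle=o(c_j)$. This is a contradiction.

Finally, the $n$th step is a $(1-\alpha_n)$-contraction and $\sum\alpha_n=\infty$. So the distance between any two runs tends to zero, and the failure occurs for every $x_1$. □

By Example 2.8, Theorem 3.11 applies to the projection onto a circular cone, although every projection satisfies a linear error bound.

**Remark 3.12.** In infinite dimension, regularity in Theorem 3.7(b) cannot be replaced by cylindricity alone. In $\ell^2$ take $T=I$, $f\equiv0$, $S_1=I-\mathrm{diag}(1/l)$ and $S_2x=x+(1/l)_{l\ge1}$, with the hierarchy (1.3). The data are cylindrical and $\Omega_2=\{0\}$. Use blocks as in the last proof, with $\gamma_{n,1}=1/j$, $\gamma_{n,2}=1/j^2$ and $\kappa_j\le j^{-3}$. The fixed point for block $j$ has coordinates $(j+j^2\kappa_jl)^{-1}$, so its norm exceeds $j$ if $\kappa_j$ is small enough. With long enough blocks, (G2) holds and $\{x_n\}$ is unbounded.

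**Remark 3.13.** Our results compare with [6] as follows.

(a) Each alternative of Theorem 1.1 implies hypothesis (a) of Theorem 3.7. Hence conditions (H2)–(H8) of [6] and the ordering of the null weights can be deleted. This part uses known techniques.

(b) The main extension is Theorem 3.7(b), together with Theorem 3.8. For regular hierarchies, and in particular for cylindrical data in finite dimension, the condition $\Omega\ne\emptyset$ is replaced by $\Omega_m\ne\emptyset$. The mappings in levels $1,\dots,m$ need not have any fixed point. The constraints that define $\Omega_0$ must still be consistent.

(c) Theorems 3.10 and 3.11 show that the hypotheses of Theorem 3.8 are sharp for the class of problems as a whole. They do not assert necessity for each individual problem.

## 4. Applications

Let $\tilde S_1,\dots,\tilde S_M:C\to C$ be nonexpansive, and let $A_1,\dots,A_L:C\to H$ be $\mu$-inverse strongly monotone. The system of variational inequalities studied in [6, Section 4] has the solution set

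$$\Sigma=\bigcap_{i=1}^M\mathrm{VI}(\Gamma,I-\tilde S_i)\cap\bigcap_{j=1}^L\mathrm{VI}(C,A_j).$$

The algorithm given there evaluates $P_\Gamma\tilde S_i$ at every step, so it requires the projection onto the unknown set $\Gamma$. For cylindrical data in finite dimension this projection can be omitted.

**Theorem 4.1.** *Let $\dim H<\infty$ and $\Sigma\ne\emptyset$. Suppose that $I-T$, $I-T_1$, $I-P_C$, $A$, the $I-\tilde S_i$ and the $A_j$ are cylindrical. Fix $\lambda\in(0,2\mu)$, and run (1.1) under (1.2) with*

$$S_i=\tilde S_i\ \ (i\le M),\qquad S_{M+j}=P_C(I-\lambda A_j)\ \ (j\le L),\qquad\beta_{n,1}=\dots=\beta_{n,M+L}=\varepsilon_n.$$

*If $\varepsilon_n\to0$, $\alpha_n/\varepsilon_n\to0$ and $\sum\alpha_n=\infty$, then $x_n$ converges to the point $x^*=P_\Sigma f(x^*)$.*

*Proof.* Take $m=1$ and $\Lambda_0=\emptyset$. The data are cylindrical by Proposition 2.7(iii). Since $\Sigma\ne\emptyset$, each $S_{M+j}$ has a fixed point in $\Gamma$, so Lemma 2.3 gives $\mathrm{VI}(\Gamma,B_{M+j})=\Gamma\cap\mathrm{VI}(C,A_j)$. Thus $\Omega_1=\Sigma$, and Theorem 3.8(i) applies. □

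Our second application concerns feasibility problems with priorities, in which the sets may be pairwise disjoint.

**Theorem 4.2.** *Let $D_1,\dots,D_N\subset\mathbf R^d$ be nonempty sets, each given by finitely many convex polynomial inequalities, and let $D_1$ be bounded. Put $X_1=D_1$, and let $X_k$ be the set of minimizers of $d(\cdot,D_k)$ on $X_{k-1}$. Given $u,x_1\in\mathbf R^d$ and $0<a_1<\dots<a_N<a\le1$, put $\beta_{n,i}=(n+1)^{-a_i}$, $\alpha_n=(n+1)^{-a}$ and*

$$y_{n,0}=x_n,\qquad y_{n,i}=\beta_{n,i}P_{D_i}x_n+(1-\beta_{n,i})y_{n,i-1},\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_{n,N}.$$

*Then $x_n\to P_{X_N}u$.*

*Proof.* This is (1.1) with $C=\mathbf R^d$, $T=I$, $A=0$, $F=h=0$, $f\equiv u$ and $S_i=P_{D_i}$. The mapping $I-P_{D_k}$ is the gradient of the convex function $\frac12d(\cdot,D_k)^2$. So the hierarchy (1.3) has $\Omega_k=X_k$ for $k\ge1$, and these sets are nonempty by compactness. The data are cylindrical by Proposition 2.7(ii), and (G2) holds by Remark 3.9. Theorem 3.8(i) completes the proof. □
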